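# SAFE STEP FRACTIONS IN KARMARKAR'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every iteration of Karmarkar's linear programming algorithm moves the same fraction $\lambda$ of the way to the boundary of the transformed simplex. For problems in canonical form with $n$ variables, we determine, up to a polylogarithmic factor, the fraction at which convergence first fails. If $\lambda$ is at most a small constant times $n^{-1/3}$, the objective value always tends to zero, although the potential function can increase. At the top of this range $O(nq)$ iterations give precision $2^{-q}$. On the other hand, for large $n$ and every $\lambda$ between $n^{-1/3}(\ln n)^{8/3}$ and a small absolute constant, the algorithm cycles on some problem with real data and a three-dimensional feasible region.

## 1. Introduction

This paper concerns a simple step-size rule for Karmarkar's algorithm [5]: go a fixed fraction $\lambda$ of the way to the boundary. Todd [9] assumed that the projected cost vector has a rotationally symmetric distribution. He proved that, for every fixed $\lambda\in(0,1)$, such a step then lowers the potential function by $\Omega(n/\ln n)$ with probability tending to one, where $n$ is the number of variables. We ask for which fractions the rule can be justified without a probabilistic assumption.

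With a line search, the worst case is slow but convergent; see Anstreicher [1,2] and Powell [8]. Fixed fractions have been studied mainly for the affine-scaling method. Tsuchiya and Muramatsu [10] proved that it converges for fractions up to $2/3$ in every dimension. Hall and Vanderbei [4] showed that its dual estimates need not converge beyond $2/3$, and Mascarenhas [6] showed that it can miss the optimum at $0.999$. Muramatsu and Tsuchiya [7] obtained a polynomial projective method for fractions up to $2/3$. However, they measure the fraction along the affine-scaling direction of a homogeneous problem, which gives a different rule from that of [9]. For the latter rule, Karmarkar's inscribed-ball argument covers $\lambda=O(1/n)$. We will see that a single step can increase the potential function once $\lambda$ reaches $60/n$.

We show that the critical order is $n^{-1/3}$. If $n\lambda^3$ is below a certain constant, precision $2^{-q}$ is reached on every problem in $O((n+\lambda^{-2})q+\lambda^{-2}\ln n)$ iterations. If $\lambda$ is below a certain constant and $n\lambda^3\ge(\ln(1/\lambda))^8$, there is a problem with real data on which the iterates return exactly to their starting point. Thus the assumption in Theorem 2 of [9] cannot be removed by choosing a small constant fraction, even if we ask only for convergence. In particular, the two-thirds theorem has no analogue for this rule. Our construction does not treat large fractions such as $1/2$ or $0.99$.

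We use two known ideas. One is the interpretation of Karmarkar's direction as a Newton direction, due to Bayer and Lagarias [3]. The other is that discrete steps along a curved or finely faceted boundary drift towards it, as in the examples of Powell [8] and Vanderbei [11].

Section 2 puts the iteration in a convenient form, and section 3 proves convergence. The bad problems are defined in section 4, and their cycles are found in section 5.

## 2. Karmarkar's Algorithm with a Fixed Fraction

The problem is

$$(P)\qquad \min\{c^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\},$$

where $e$ is the vector of ones, $Ae=0$, $c^Te>0$, and the optimal value is zero. The algorithm starts at $e$. At a positive feasible $x$, let $X:=\mathrm{diag}(x)$ and let $\bar g$ be the projection of $Xc$ onto the null space of $AX$ and $e^T$. The next iterate is the feasible multiple of $X\bar x$, where

$$\bar x:=e-\lambda\,\bar g/\bar g_{\max}.\tag{1}$$

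The subscripts max, min and mean refer to the components of a vector.

This iteration acts on rays and commutes with positive diagonal scalings. Also, $c^Tx>0$ at every positive feasible point. We may therefore represent the iterates in

$$Q:=\{x\ge0:\ Ax=0,\ c^Tx=1\}.$$

A point $x\in Q$ corresponds to the objective value $n/e^Tx$ in (P), and Karmarkar's potential function becomes $f(x)=-\sum_j\ln x_j$.

Let $u$ be the projection of $e$ onto the null space of $AX$ and $c^TX$. Then $Xu$ is the Newton direction for $f$ on $Q$, and

$$\sum_j(1-u_j)\,h_j/x_j=0\qquad\text{whenever }Ah=0,\ c^Th=0.\tag{2}$$

If $\tilde c$ is the projection of $Xc$ onto the null space of $AX$, then $u=e-\tilde c/\|\tilde c\|^2$ and $\bar g=\tilde c-e/n$. Hence $\bar x$ is a combination of $e$ and $u$. The coefficient of $u$ is positive, and so is that of $e$, which equals $c^TX\bar x$. The next iterate in $Q$ is thus

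$$x^+=X(e+v),\qquad v=tu,\qquad t>0.$$

Since $\bar x_{\min}=(1-\lambda)\bar x_{\rm mean}$, we have

$$v_{\min}=-\lambda+(1-\lambda)v_{\rm mean},\qquad t=\frac{\lambda}{(1-\lambda)u_{\rm mean}-u_{\min}}.\tag{3}$$

Taking $h=Xu$ in (2) gives $e^Tu=\|u\|^2$. With (3), this yields

$$D:=e^Tv=t\|u\|^2=\|v\|^2/t,\qquad v\ge-\lambda e,\qquad\|v\|_\infty\ge\lambda/2.\tag{4}$$

Next fix a positive multiple $r$ of an optimal solution of (P), and put

$$\Phi(x):=\sum_j r_j/x_j,\qquad p_j:=\frac{r_j}{x_j\Phi(x)}.$$

Then $p$ is a probability vector, and (2) with $h=r$ gives

$$p^Tv=t.\tag{5}$$

To see that $f$ can increase, let $A$ be empty and $c=(0,\frac12,1,\dots,1)^T$. The first step leads to a multiple of $(1+2a,1+a,1,\dots,1)^T$, where $a=\lambda n/(3-3\lambda)$. If $60/n\le\lambda\le3/4$, then $20\le a\le n$, and $f$ rises by at least $a\ln\frac32-\ln(1+2a)-\ln(1+a)>0$.

## 3. Worst-Case Analysis of Small Fractions

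In this section we assume that $\tau:=n\lambda^3$ is at most a sufficiently small absolute constant. Then $\lambda$ is small too. We measure progress by

$$\Psi:=f+\frac{\ln\Phi}{10\lambda^2}.$$

For each step let $\mu:=v_{\max}$, which is positive by (5), and let $\kappa:=t/(1+\mu)$. Since $\mu^2\le tD$,

$$\frac{\lambda\mu}{1+\mu}\le\lambda\sqrt{\kappa D}\le\frac\kappa4+\lambda^2D.\tag{6}$$

Bounding $1/(1+v_j)$ by its chord over $[-\lambda,\mu]$ and using (5), we find

$$\frac{\Phi(x^+)}{\Phi(x)}\le1+\frac{\lambda\mu-t}{(1-\lambda)(1+\mu)},\qquad\text{so}\qquad\Delta\ln\Phi\le\frac{2\lambda\mu}{1+\mu}-\kappa.\tag{7}$$

We distinguish three kinds of steps.

A step is *expanding* if $D\ge8n\lambda$. Then $v_{\min}\ge6\lambda$ by (3), so both $f/n$ and $\ln\Phi$ fall by at least $4\lambda$.

A step is *short* if $D<8n\lambda$ and $t\le1/10$. Then $\ln(1+v_j)\ge v_j-v_j^2$ gives $\Delta f\le-0.9D$, while (6) and (7) give $\Delta\ln\Phi\le2\lambda^2D-\kappa/2$.

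A step is *long* if $D<8n\lambda$ and $t>1/10$. Then $\lambda(1+\mu)\le t(10\lambda+\sqrt{80\tau})\le t/4$. Hence $\kappa\ge4\lambda$, and $\Delta\ln\Phi\le-\kappa/2$ by (7). Also $\Delta f\le2n\lambda$ by (4).

In summary,

$$\Delta\Psi\le\begin{cases}-4n\lambda-0.4/\lambda&\text{(expanding)},\\ -0.7D-\kappa/(20\lambda^2)&\text{(short)},\\ \Delta f-\kappa/(20\lambda^2)&\text{(long)}.\end{cases}\tag{8}$$

We will show that any increase of $f$ in a long step is paid for before another long step occurs. Suppose that a long step leads from $x^\circ$ to $y$, that zero or more short steps lead from $y$ to $x'$, and that the step from $x'$ is long. Let $\mathcal D$ be the sum of $D$ over these short steps. Let $\mathcal K$ be the sum of $\kappa$ over these short steps and the step from $x^\circ$. We claim that

$$f(y)-f(x^\circ)\le0.6\,\mathcal D+\frac{\mathcal K}{40\lambda^2}.\tag{9}$$

The left side is at most $2n\lambda$, so we may assume that $\lambda^2\mathcal D\le4\tau$ and $\mathcal K\le80\tau$.

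We first bound how far the coordinates can fall below those of $y$. At an iterate $x$ between $y$ and $x'$, let $\sigma:=(1-\lambda)^i$, where $i$ is the number of steps with $\mu>1$ taken since $y$. By (6),

$$1-\sigma\le i\lambda\le\mathcal K/2+2\lambda^2\mathcal D.\tag{10}$$

Let $\psi(\rho):=\rho-1-\ln\rho$, and define

$$\rho_j:=y_j/x_j,\qquad a_j:=(\sigma\rho_j-1)_+,\qquad H:=\sum_j\psi(1+a_j).$$

Initially $H=0$. By (4), a step with $\mu>1$ does not increase $H$. We will use the elementary inequality

$$\psi(\rho)\ge\frac{(\rho-1)^2}{2\max\{1,\rho\}}.$$

It gives $\psi(1+a_j)\ge\min\{a_j,a_j^2\}/4$, and hence

$$a^Tw\le4\lambda H+2\|w\|\sqrt H\qquad\text{for }0\le w\le\lambda e.\tag{11}$$

Now consider a short step from $x$ with $\mu\le1$, and let $B:=\sum_j\psi(\rho_j)$. No step lowers $f$ by more than its $D$. So (2) with $h=y-x$ gives

$$\sum_ju_j(\rho_j-1)=\sum_j(\rho_j-1)=B+f(x)-f(y)\ge B-\mathcal D.$$

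Write $a_j=\sigma(\rho_j-1)-b_j$, where $b_j:=\sigma(\min\{\rho_j,1/\sigma\}-1)$. The inequality for $\psi$ shows that $\|b\|^2\le2\sigma B$. Therefore

$$a^Tv\ge\sigma t(B-\mathcal D)-\sqrt{2\sigma BtD}\ge-t\mathcal D-D/2.\tag{12}$$

As a function of $v_j$, the new $j$th term of $H$ has derivative $-(\sigma\rho_j-1-v_j)_+/(1+v_j)^2$. The positive part here differs from $a_j$ by at most $|v_j|$. Integrating, we obtain

$$\Delta H\le-\sum_j\frac{a_jv_j}{1+v_j}+\|v\|^2\le-\frac{a^Tv}{1+\mu}+4\|v\|_\infty\sum_ja_j(-v_j)_++tD.$$

Now use (11), (12) and $\|v\|_\infty\le\min\{1,\|v\|\}$ to get

$$\Delta H\le D/2+2t\mathcal D+16\lambda\|v\|H+8\|v\|\sqrt H.$$

Over these steps $\sum t\le2\mathcal K$, and so $\sum\|v\|\le\sqrt{2\mathcal K\mathcal D}$. The largest value $H^*$ of $H$ thus satisfies

$$H^*\le\mathcal D/2+4\mathcal K\mathcal D+16\lambda\sqrt{2\mathcal K\mathcal D}\,H^*+8\sqrt{2\mathcal K}\sqrt{\mathcal DH^*}.$$

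Since $\mathcal K$ and $\lambda^2\mathcal D$ are $O(\tau)$, it follows that

$$H^*\le0.52\,\mathcal D.\tag{13}$$

Next let $u,\sigma,\rho,a$ and $H$ refer to $x'$. The step from $x'$ is long, so $u\ge-10\lambda e$ and $\|u\|^2\le80n\lambda$. Put

$$Z_j:=\frac{(1-u_j)\sigma\rho_j}{1+10\lambda}\le1+a_j,\qquad\zeta_j:=1-x^\circ_j/y_j\in[-2\lambda,1).$$

Applying (2) at $x'$ with $h=y-x^\circ$ and with $h=y-x'$ gives

$$\sum_jZ_j\zeta_j=0,\qquad\sum_jZ_j=\frac{\sigma(n-\|u\|^2)}{1+10\lambda}\ge n(\sigma-90\lambda).$$

By the first of these,

$$f(y)-f(x^\circ)=\sum_j\big[\ln(1-\zeta_j)+Z_j\zeta_j\big].$$

A term with $\zeta_j\ge0$ is at most $\ln(1-\zeta_j)+(1+a_j)\zeta_j\le\psi(1+a_j)$. A term with $\zeta_j<0$ is at most $|\zeta_j|(1-Z_j)\le2\lambda(1+a_j-Z_j)$. Both bounds are nonnegative for every $j$. Using (11) with $w=\lambda e$, and then (10), we find

$$\begin{aligned}f(y)-f(x^\circ)&\le H+8\lambda H+4\lambda\sqrt{nH}+2n\lambda(1-\sigma+90\lambda)\\&\le(1.1+8\lambda)H+4\tau\mathcal D+n\lambda\mathcal K+220n\lambda^2.\end{aligned}$$

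Since $\mathcal K\ge4\lambda$, the last two terms total at most $56\tau\mathcal K/\lambda^2$. Now (13) gives (9).

Add (8) over the first $k$ steps. For each long step, look at the next step among these that is not short. If it is long, use (9). If it is expanding, charge $\Delta f\le2n\lambda$ to it. At most one long step remains. Hence

$$\Psi(x^k)-\Psi(x^0)\le2n\lambda-\sum_{\rm short}\Big(\frac D{10}+\frac\kappa{40\lambda^2}\Big)-\sum_{\rm long}\frac\kappa{40\lambda^2}-\sum_{\rm expanding}\frac{0.4}\lambda.$$

By (4), $D\kappa\ge\|v\|^2/(1+\|v\|)\ge\lambda^2/8$. Together with $\kappa\ge4\lambda$ for long steps, this shows that every summand is at least $1/30$.

Finally, let $R:=e^Tx^0/e^Tx^k$ be the ratio of the current to the initial objective value in (P). Since $x^0$ is a multiple of $e$, we have $f(x^k)-f(x^0)\ge n\ln R$ and $\Phi(x^k)/\Phi(x^0)\ge R/n$. Therefore

$$\Big(n+\frac1{10\lambda^2}\Big)\ln R\le2n\lambda+\frac{\ln n}{10\lambda^2}-\frac k{30}.$$

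This establishes our first result.

**Theorem 1.** There is an absolute constant $c_0>0$ such that, for $0<\lambda\le c_0n^{-1/3}$ and $q\ge1$, the algorithm with rule (1) has objective value at most $2^{-q}c^Te$ after
$$O\big((n+\lambda^{-2})q+\lambda^{-2}\ln n\big)$$
iterations, and at all later iterations, on every problem (P). For $\lambda=c_0n^{-1/3}$ the bound is $O(nq)$.

## 4. A Family of Three-Dimensional Problems

From now on $\lambda$ is small, $L:=\ln(1/\lambda)$, and $n\ge L^8/\lambda^3$. We keep the notation of section 2 but not that of section 3. Asymptotic notation refers to $\lambda\to0$, uniformly in $n$, and the implied constants are absolute.

The polyhedron $Q$ will have coordinates $z\in\mathbb R^2$ and $b\in\mathbb R$, and solving the problem will mean sending $b$ to infinity. The point $z$ will slide along a curved arc to the origin, overshoot it slightly, and be thrown back to the start of the arc in one step. Meanwhile a finely faceted wall will take back all the growth in $b$.

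*The arc.* Let

$$\ell(z):=z_1+3z_2,\qquad E(z):=\ell(z)-\ln(1+z_1)-\ln(1+z_2)-\ln(1+2z_2),$$

$$w(z):=\Big(\frac{\partial E}{\partial z_1},\ \frac15\frac{\partial E}{\partial z_2}\Big)=\Big(\frac{z_1}{1+z_1},\ \frac{z_2}5\Big[\frac1{1+z_2}+\frac4{1+2z_2}\Big]\Big),\qquad G(z):=\frac{19}8\,\frac{w(z)}{\ell(w(z))}.$$

On the square $S:=[-\frac14,1]^2$, each $w_i$ is a function of $z_i$ with positive derivative, and $w(z)=z+O(\|z\|^2)$.

The point $z^*:=(\frac78,\frac12)$ satisfies $w(z^*)=\frac8{15}z^*$ and $G(z^*)=z^*$. The Jacobian of $G$ there has rank one and trace $\frac{12}{19}\cdot\frac8{15}+\frac7{19}\cdot\frac{13}{24}\in(0,1)$. So $z^*$ has arbitrarily small compact convex neighborhoods that $G$ maps into their interiors.

For $z^0$ near $z^*$, define the arc

$$\mathcal C(z^0):=\{z\in S:\ w(z)=\rho\,w(z^0)\text{ for some }\rho\in[0,1]\}.$$

The arc $\mathcal C(z^*)$ is not a segment, because the two components of $w(az^*)$ are rational functions of $a$ with different poles. Hence some linear function vanishes at $z^*$ and is positive somewhere on this arc. Adding a suitable multiple of it to $-2z_2$, we obtain a linear function $\eta$ with $\eta(z^*)=-1$ whose maximum on $\mathcal C(z^*)$ is $60$.

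Put $\hat z:=w(z^0)/(2w_2(z^0))$, which equals $z^*$ when $z^0=z^*$. Fix one of the neighborhoods above, $\mathcal B\subset(0,1)^2$, so small that for all $z^0\in\mathcal B$,

$$\eta(z^0)<0,\qquad59<\max_{\mathcal C(z^0)}\eta<61,\qquad\hat z_1<0.9,\qquad-2<\eta(\hat z)<-\tfrac12.$$

*The problem.* Let

$$s=s(z):=L(\eta(z)-10),\qquad\epsilon_0:=\lambda/L^2,\qquad\delta:=\lambda/L^3,\qquad M:=\lfloor8\lambda n/19\rfloor.$$

Note that $M=\Omega(L^8/\lambda^2)$. Choose a constant $C_0$ with $|s|\le(C_0-1)L$ on $S$. Let $s_1,\dots,s_J$ be the multiples of $\delta$ in $[-C_0L,C_0L]$, so that $J=\Theta(L^4/\lambda)$. Put $n_0:=n-1-3M-J$; then $\lambda n_0/M=19/8+o(1)$. Let $x(z,b)\in\mathbb R^n$ have the following components:

$$\begin{array}{ll}\text{(a)}&\text{one component equal to }1;\\ \text{(b)}&M\text{ copies each of }1+z_1,\ 1+z_2,\ 1+2z_2;\\ \text{(c)}&x_j:=b-\exp(s_j)(1+s-s_j),\quad j=1,\dots,J;\\ \text{(d)}&n_0\text{ copies of }1-(M/n_0)\ell(z).\end{array}\tag{14}$$

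These vectors span a four-dimensional space, which we take as the null space of $A$. Let $c^Tx$ be component (a). Then $Q=\{x(z,b):x(z,b)\ge0\}$. The indicator vector $r$ of group (c) satisfies $Ar=0$ and $c^Tr=0$, so the optimal value is zero. A diagonal scaling takes any positive point of $Q$ to $e$ and produces a problem (P) with a three-dimensional feasible region. It is therefore enough to find a cycle in $Q$.

*The wall.* The constraints (c) are tangents to the curve $b=\exp(s)$. Call $(z,b)$ *admissible* if

$$z\in S,\qquad b\ge\max\{1,\ (1+\epsilon_0^2/2)\exp(s)\}.$$

At such a point define $\epsilon\ge\epsilon_0$ by $b=(1+\epsilon^2/2)\exp(s)$. Henceforth $j$ ranges over group (c), and $p$ is restricted to that group. With $\xi_j:=s_j-s$,

$$x_j=\exp(s)\big(\epsilon^2/2+\varphi(\xi_j)\big),\qquad\varphi(\xi):=1-(1-\xi)\exp(\xi).\tag{15}$$

For $|\xi|\le1$ we have $\varphi(\xi)=\xi^2/2+O(|\xi|^3)$ and $\varphi(\xi)=\Theta(\xi^2)$. For $|\xi|>1$ we have $\varphi(\xi)=\Omega(1+\exp(\xi))$. In particular, admissible points are positive.

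Define

$$\alpha_j:=\frac{p_j}{\|p\|^2},\qquad\beta_j:=\frac{\exp(s)-\exp(s_j)}{x_j},\qquad\gamma:=\beta-(p^T\beta)\alpha.$$

Thus $\gamma$ is the projection of $\beta$ orthogonal to $\alpha$, and $\|\alpha\|^2=\|p\|^{-2}\le J$. In any step, the vector $(v_j-\beta_j\Delta s)$ is proportional to $(1/x_j)$. So (5) gives

$$v_j=t\alpha_j+\gamma_j\Delta s.\tag{16}$$

We need three sets of estimates at admissible points. First, both $\exp(s)/x_j$ and $\beta_j^2$ are $O(1+1/(\epsilon^2+\xi_j^2))$. Also $x_j\le b$ for the $\Omega(J)$ indices with $\xi_j\le0$. Hence

$$\exp(s)\Phi=O\Big(\frac1{\delta\epsilon}+J\Big),\qquad\|\gamma\|^2=O\Big(\frac1{\delta\epsilon}+J\Big),\qquad\Phi\ge\frac1b.\tag{17}$$

Second, let $\bar\epsilon:=\min\{\epsilon,1\}$. Then every $x_j$ is $\Omega(\bar\epsilon^2b)$, every $\beta_j$ is $O(1/\bar\epsilon)$, and $\sum x_j^{-2}=\Omega(J/b^2)$. Hence

$$\alpha_j=O(\bar\epsilon^{-4}),\quad\gamma_j=O(\bar\epsilon^{-5});\qquad\text{if }\epsilon\ge1,\text{ then }\Phi=\Theta(J/b)\text{ and }\|\alpha\|^2=\Theta(J).\tag{18}$$

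Third, suppose that $\epsilon\le L^{-2}$, and put $y_j:=\xi_j/\epsilon$. From (15),

$$\frac{\exp(s)}{x_j}=\frac2{\epsilon^2(1+y_j^2)}+O\Big(1+\frac1{\epsilon+|\xi_j|}\Big),\qquad\epsilon\beta_j=-\frac{2y_j}{1+y_j^2}+O(\epsilon).$$

The errors in the first formula sum to $O(L/\delta)$, which is $O(1/L)$ times $1/(\delta\epsilon)$. The $y_j$ have spacing $\delta/\epsilon\le1/L$ and extend beyond $\pm L$. We may therefore compare $p$-averages with integrals against the density $1/(\pi(1+y^2))$, with error $O(1/L)$. Under this density $2y/(1+y^2)$ has mean $0$ and mean square $1/2$. Also $\max p_j$ and $\|p\|^2$ are both $\Theta(\delta/\epsilon)$. Thus, for $\epsilon\le L^{-2}$,

$$\begin{gathered}\exp(s)\Phi=\Theta\Big(\frac1{\delta\epsilon}\Big),\qquad\alpha_j=O(1),\qquad\sum_jp_j(\epsilon\gamma_j)^2=\tfrac12+O(1/L),\\ \epsilon\gamma_{\max}=1+O(1/L),\qquad\epsilon\gamma_{\min}=-1+O(1/L).\end{gathered}\tag{19}$$

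*The direction.* Call an admissible point *active* if $s\ge-2$. At an active point $\eta(z)\ge9$, so $\|z\|=\Omega(1)$. At an inactive point $b\ge1$ implies $\epsilon\ge1$.

Let $d:=\Delta z/t$. Write the part of $f$ due to groups (b) and (d) as $M\tilde E(z)$. On $S$,

$$\nabla\tilde E=\nabla E+O(\lambda\|z\|),\qquad\nabla^2\tilde E=\nabla^2E+O(\lambda).$$

Apply (2) to an arbitrary change in $z$, with $b$ changed so that the relative changes in group (c) are $\gamma$ times the change in $s$. Using (16) and $\alpha^T\gamma=0$, we get

$$\big(M\nabla^2\tilde E+\|\gamma\|^2\nabla s\nabla s^T\big)d=-M\nabla\tilde E+\Big(\sum_j\gamma_j\Big)\nabla s.$$

By (17) and (18), the quantities $L^2\|\gamma\|^2/M$ and $L\sqrt J\|\gamma\|/M$ are $O(1/L)$ at active points and $O(\lambda/L)$ at inactive ones. Since $\lambda\|z\|\le\|z\|^2/L+\lambda^2L$, we conclude that at every admissible point

$$d_i=-\frac{w_i(z_i)}{w_i'(z_i)}+O\Big(\frac{\|z\|^2+\lambda}L\Big),\qquad i=1,2.\tag{20}$$

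The same bounds give $\|u\|^2=O(M\|d\|^2+J)$, so that

$$u_{\rm mean}=\|u\|^2/n=O\big(\lambda\|d\|^2+\lambda^2/L^4\big).\tag{21}$$

## 5. Analysis of the Cycle

Take parameters

$$z^0\in\mathcal B,\qquad b^0\in[\lambda^{-20},\lambda^{-60}],\qquad\theta\in[\theta_0,\tfrac12].$$

The constant $\theta_0>0$ will be chosen at the end. It affects how small $\lambda$ must be, but not the implied constants.

We define a *run* as follows. Start the algorithm at $(z^0,b^0)$. After each step, raise $b$ by the least amount, if any, needed for admissibility; we call this a *lift*. Stop at the moment when $2z_2$ reaches $(1-\theta)\lambda$, truncating the last step if necessary. Let $\nu$ be the number of steps, with the last one counted by the proportion of it that is taken. We will choose the parameters so that there is no lift and no truncation, and so that two more steps lead back to the start.

*The motion of $z$.* Let $\rho_k:=\prod_{i<k}(1-t_i)$. We show by induction that throughout the run

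$$w(z^k)=\rho_k\big(w(z^0)+O(1/L)\big).\tag{22}$$

Assume this up to index $k$, with the weaker error bound $L^{-1/2}$, and let $i\le k$. Then $z^i\in S$, both its components are $\Theta(\rho_i)$, and $\rho_i=\Omega(\lambda)$ by the stopping rule. By (20), both components of $-d$ are $\Theta(\rho_i)$. Since $v\ge-\lambda e$ in group (b), we have $\|\Delta z\|=\Theta(t_i\rho_i)=O(\lambda)$. Taylor's theorem and (20) now give

$$w(z^{i+1})=(1-t_i)w(z^i)+O\big(t_i(\rho_i^2+\lambda)/L\big).$$

The error is $o(\lambda)$, while $w_2(z^{i+1})=\Omega(\lambda)$. Hence $\rho_{i+1}=\Omega(\lambda)$, and $\rho_i=\rho_{i+1}+O(\lambda)=O(\rho_{i+1})$. After division by $\rho_{i+1}$, the errors sum to

$$O(1/L)\sum_i(\rho_i-\rho_{i+1})(1+\lambda/\rho_i^2)=O(1/L),$$

which completes the induction.

For fixed $\lambda$ and $n$, the vector $u$ is bounded, so (4) bounds $t$ away from zero in untruncated steps. The run therefore ends, and it ends with $\rho=\Theta(\lambda)$. From $t_i=O(\lambda/\rho_i)$ and $1-t_i=\Omega(1)$ we get

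$$\sum t_i^2=O(1),\qquad\sum t_i=L+O(1),\qquad\sum\ln(1+t_i)=L+O(1).\tag{23}$$

Active steps, meaning steps from active points, have $\rho_i=\Omega(1)$. So they have $t=O(\lambda)$, and their values of $t$ sum to $O(1)$. By (22), the largest value of $s$ at an iterate lies between $48L$ and $52L$.

*The number of steps.* Define the *gain* of a step by

$$\Gamma:=\ln\frac{\Phi(x^+)}{\Phi(x)}+\ln(1+t),$$

where $x^+$ is taken before any lift. By (5),

$$\exp(\Gamma)-1=\sum_jp_j\frac{(v_j-t)^2}{(1+t)(1+v_j)}\ge0.\tag{24}$$

Consider first the steps with $\epsilon\ge1$, which include all inactive steps. By (16) and (18), they have $\Gamma=O(t^2+(\Delta s)^2)$. Since $\sum(\Delta s)^2=O(L^2\lambda)$, their total gain is $O(1)$. They also have $\|v\|_\infty=O(Lt)$, so by (4) and (23) there are only $O(L^2/\lambda)$ of them.

All other steps are active. If $\epsilon\ge L^{-2}$, then $\|v\|_\infty=O(L^{11}t)$ by (18). If $\epsilon\le L^{-2}$, then (16) and (19) give

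$$\min_jv_j=-\frac{|\Delta s|}\epsilon\big(1+O(1/L)\big)+O(t),\qquad\text{so that}\qquad|\Delta s|=O(\epsilon\lambda),\tag{25}$$

and $\|v\|_\infty=O(\lambda)$. In either case $\Gamma=O(L^{22}\lambda^2)$. At most $O(L^{12}/\lambda)$ active steps have $t>\lambda/L^{12}$, and their total gain is $o(1)$.

In each remaining step $t\le\lambda/L^{12}$, so $\|v\|_\infty\ge\lambda/2$ forces $\epsilon<L^{-2}$. The components of $v$ outside group (c) are $O(t)$, and so is $v_{\rm mean}$ by (21). Hence (3) and (25) give $|\Delta s|/\epsilon=\lambda(1+O(1/L))$. Then (16), (19) and (24) give $\Gamma=\frac12\lambda^2(1+O(1/L))$. The steps set aside above number $o(\lambda^{-2})$, so over the whole run

$$\sum\Gamma=\tfrac12\lambda^2\nu\big(1+O(1/L)\big)+O(1).\tag{26}$$

*Two more steps.* Consider an admissible point with $\|z\|=O(\lambda)$. There $s\le-9L$, $d=-z+o(\lambda)$ by (20), and $u_{\rm mean}=o(\lambda^2)$ by (21).

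Since $b\ge1$, each $x_j$ would remain nonnegative if $s$ were raised to zero. Hence $\chi_j:=\exp(s_j)/x_j\le1/(9L)$. We have $u_j=\Delta b/(tx_j)-L\eta(d)\chi_j$, and (5) shows that the first term equals $\alpha_j(1+L\eta(d)\,p^T\chi)$. Therefore

$$\Delta b>0,\qquad u_j\ge\alpha_j/2-\eta(d)_+/9.\tag{27}$$

By (22), the run ends at $z=(1-\theta)\lambda(\hat z+o(1))$. Take one ordinary step from there. By (27) and the choice of $\mathcal B$, the least component of $u$ belongs to $1+2z_2$ and equals $-(1-\theta)\lambda(1+o(1))$. So (3) gives $t=(1+o(1))/(1-\theta)$. We arrive at an admissible point with

$$z=-\theta\lambda(\hat z+o(1)),$$

and the gain is at most $\ln((1+t)/(1-\lambda))=O(1)$.

In the next step $d=\theta\lambda(\hat z+o(1))$, so $d>0$ and $\eta(d)<0$. Thus $u$ is nonnegative in groups (a), (b) and (c). In group (d) its components are

$$-(M/n_0)\ell(d)(1+o(1))=-\Theta(\theta\lambda^2).$$

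Now (3) gives $t=(19/8+o(1))/\ell(d)=\Theta(1/(\theta\lambda))$. The step ends at a point $(z',b')$ with

$$z'=G(z^0)+o(1)\in\mathcal B.$$

Its gain is also $O(1)$, because (27) and (18) give

$$\exp(\Gamma)\le(1+t)\sum_j\frac{2p_j}{t\alpha_j}=2\Big(1+\frac1t\Big)\frac J{\|\alpha\|^2}=O(1).$$

Let $F$ be the sum of $\Gamma-\ln(1+t)$ over the run and these two steps. If there is no lift, $F$ is the total change in $\ln\Phi$. The sum of the terms $\ln(1+t)$ is $2L+\ln(1/\theta)+O(1)$, which is less than $3L$. So (26) gives

$$F=\tfrac12\lambda^2\nu\big(1+O(1/L)\big)-2L-\ln(1/\theta)+O(1).\tag{28}$$

Steps and lifts are continuous maps, and $z_2$ decreases strictly during the run. Hence $\nu$, $F$ and $z'$ are continuous functions of $(z^0,b^0,\theta)$.

*Closing the orbit.* We establish four facts.

(i) *If a lift occurs, then $F>0$.* Initially $\Phi=O(J/b^0)$, so $\Phi\le\lambda^{18}$. If some lift is to $b=1$, then $\Phi\ge1$ just afterwards, by (17). Lifts only decrease $\Phi$, so the total gain is at least $18L$, and $F>0$.

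Otherwise every lift is to a point with $\epsilon=\epsilon_0$ and $s>-1$. Follow the run from such a point until $s$ has first changed by more than $1$. These steps are active, so their values of $t$ sum to $O(1)$. As gains are nonnegative, $\Phi$ at the start of each of them is at least a constant times its value after the latest lift. By (19), $\exp(s)\Phi=\Omega(1/(\delta\epsilon_0))$ there. Since $J=o(1/(\delta\epsilon_0))$, (17) implies $\epsilon=O(\epsilon_0)$. Now (25) shows that there are $\Omega(1/(\epsilon_0\lambda))=\Omega(L^2/\lambda^2)$ of these steps, and $F>0$ by (28).

(ii) *If $b^0=\lambda^{-20}$, then $F>0$.* Without a lift we would have $\Phi\ge\lambda^3/b^0=\lambda^{23}$ throughout. But (17) gives $\Phi\le\lambda^{45}$ at an iterate with $s\ge48L$. So a lift occurs, and (i) applies.

(iii) *If $b^0=\lambda^{-60}$, then $F<0$.* As long as all steps have had $\epsilon\ge1$, their total gain is $O(1)$, and so $\Phi\le\lambda^{58}$ at the next iterate. Since $s\le52L$, an iterate with $\epsilon<1$ would have $\Phi\ge1/b\ge\lambda^{53}$. Thus $\epsilon\ge1$ throughout, the total gain is $O(1)$, and $F<0$.

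(iv) *We can choose $\theta_0<1/4$ and an integer $N$ so that, whenever $F=0$, we have $\nu>N$ if $\theta=\theta_0$ and $\nu<N$ if $\theta=1/2$.* By (28), there is an absolute constant $C_1$ such that $F=0$ implies

$$\big|\tfrac12\lambda^2\nu-2L-\ln(1/\theta)\big|\le C_1.$$

It suffices to take $\theta_0:=\exp(-2C_1-3)$ and $N:=\lceil2\lambda^{-2}(2L+C_1+2)\rceil$.

By (iv) and compactness, for a large enough number $K$ the function

$$F_1:=\nu-N+K|F|\,(\tfrac14-\theta)$$

is positive whenever $\theta=\theta_0$ and negative whenever $\theta=1/2$. Consider the map

$$(z^0,b^0,\theta)\mapsto(z',\ b^0+F,\ \theta+F_1),$$

with the last two entries projected onto their intervals. It maps the compact convex parameter set continuously into itself, so it has a fixed point by Brouwer's theorem. The signs of $F$ and $F_1$ at the ends of the intervals show that $F=F_1=0$ at this point. Hence $\nu=N$.

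By (i) there is no lift, and since $\nu$ is an integer no step is truncated. So all $N+2$ steps are steps of the algorithm itself. Moreover $z'=z^0$, and $F=0$ says that $\Phi$ has returned to its initial value. For fixed $z$, $\Phi$ is strictly decreasing in $b$, and therefore $b'=b^0$. This completes the proof of the following result.

**Theorem 2.** There is an absolute constant $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ and every $n\ge\lambda^{-3}(\ln(1/\lambda))^8$, there is a problem (P) with $n$ variables, real data and a three-dimensional feasible region on which the algorithm with rule (1) returns to its starting point $e$ after $(4+o(1))\lambda^{-2}\ln(1/\lambda)$ iterations. In particular, its objective values are bounded away from zero.

We can replace the starting point in $Q$ and the coefficients in group (c) by nearby rationals, keeping the coefficient of $b$ equal to one. The optimal value remains zero, and by continuity the iterates follow the cycle for as long as we wish. So for these $\lambda$ and $n$ there is no iteration bound in terms of $n$, $q$ and $\lambda$ alone, even for rational data.

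Finally, call a fraction *safe for $n$* if rule (1) drives the objective value to zero on every problem (P) with $n$ variables. Let $\lambda^*(n)$ be the supremum of those $\bar\lambda<1$ for which all fractions in $(0,\bar\lambda]$ are safe for $n$.

**Corollary.** For all sufficiently large $n$,

$$c_0\,n^{-1/3}\le\lambda^*(n)\le n^{-1/3}(\ln n)^{8/3},$$

and no fraction between the upper bound and $\lambda_0$ is safe for $n$.
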